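# EXTENSION COMPLEXITY OF POLYMATROIDS SATISFYING A MARKOV RANDOM FIELD

Claude

*Autonomous unpublished manuscript*

Chan, Chen and Yeung gave a minimal list of inequalities for the polymatroids that satisfy a Markov random field. We prove that, for every graph, auxiliary variables and non-Shannon inequalities can shorten this list by at most an absolute constant factor. For forests and complete graphs, at least two thirds of its length is needed. In particular, the Shannon cone on $n$ variables has extension complexity $\Theta(n^22^n)$, although asymptotically one sixth of its inequalities can be saved. For full conditional independences without the intersection property, the saving can be a factor of order $n$.

Keywords: Markov random field, polymatroids, extended formulation, full conditional independence

Classification: 62B10, 94A17, 90C05

## 1. INTRODUCTION

Many converse theorems in information theory are proved by linear programming. The joint entropies of $n$ random variables are treated as unknowns which obey the polymatroid axioms and the constraints of the problem. The main obstacle is the size of the program, so one wants as few inequalities as possible.

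Without constraints, $n+\binom n22^{n-2}$ elemental inequalities suffice, and Yeung [12] showed that none is redundant. Full conditional independences (FCIs) force certain atoms of the information diagram to vanish [13], and many inequalities then become redundant. Chan, Thakor and Grant [3] determined which ones remain. For the Markov random field (MRF) of a graph $\mathcal G$, Chan, Chen and Yeung [2] showed how to read this minimal list from the graph. We denote its length by $m(\mathcal G)$. Symbolic methods for removing redundancy under other constraints appear in [7].

These minimality results concern one cone in its original coordinates, which leaves two ways to look for a smaller program. The first is to add auxiliary variables, since a polyhedron with many facets can be a projection of one with very few [6, 11]. The least number of inequalities in such a description is the *extension complexity*. The second is to use a different outer bound on the entropy functions, at least as tight as the polymatroidal one. There is room for this: Ke and Chen [8] showed that all polymatroids satisfying an MRF are almost entropic only for a few families of graphs. This leads to the following question.

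> *How many inequalities must a linear program have, if it is valid for all random variables satisfying an MRF and proves everything that the minimal list proves?*

We show that at least $c_0\,m(\mathcal G)$ are needed for every graph, where $c_0>0$ is an absolute constant. Equations and auxiliary variables are free of charge. Our general constant is very small, but for forests and complete graphs we obtain $2/3$.

As far as we know, this is new even for the complete graph, that is, for the unconstrained Shannon cone. There the dimension gives the lower bound $2^n-1$. Counting faces [6] cannot give more than $O(2^n\log n)$, because every face is cut out by fewer than $2^n$ of the facets. We obtain the correct order $n^22^n$. We use the rectangle covering method of Yannakakis [11] in fractional form; see [4] for background on such bounds. The new ingredients are a random family of entropy functions attached to each inequality, and a counting argument that works for all graphs.

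Section 2 defines the model, and Section 3 proves the lower bounds. Section 4 shows their limits: $c_0$ cannot exceed $5/6$, and no constant works for arbitrary lists of FCIs.

## 2. BACKGROUND AND PRELIMINARIES

Let $\mathcal N=\{1,\dots,n\}$. We omit the braces around sets of one or two elements. For a set function $h$ with $h(\emptyset)=0$, put
$$g_h(S)=h(\mathcal N)-h(\mathcal N\setminus S).$$
If $h$ is an entropy function, then $g_h(S)$ is the entropy of the variables in $S$ given all the others.

**Definition 1. (Square)** A *square* $e=(S;a,b)$ consists of a set $S\subseteq\mathcal N$ and an unordered pair of distinct elements $a,b\in S$. For a set function $\gamma$, let
$$\Delta_e\gamma=\gamma(S)-\gamma(S\setminus a)-\gamma(S\setminus b)+\gamma(S\setminus ab).$$

Thus $\Delta_eg_h$ is the conditional mutual information $I_h(a\wedge b\,|\,\mathcal N\setminus S)$. We identify $e$ with the functional $h\mapsto\Delta_eg_h$. The function $h$ is a *polymatroid* if it satisfies the *elemental inequalities*: $g_h(a)\ge0$ for all $a\in\mathcal N$, and $\Delta_eg_h\ge0$ for all squares $e$.

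Let $\mathcal G$ be a simple graph on $\mathcal N$. A set $S$ is *connected* if it is nonempty and the induced graph $\mathcal G[S]$ is connected. We write $D(\mathcal G)$ for the number of connected sets, and $\partial S$ for the set of vertices outside $S$ with a neighbour in $S$.

Let $\Lambda(\mathcal G)$ be the cone of polymatroids satisfying the FCIs of $\mathcal G$. These are the equations
$$h(\mathcal N)-h(C)=\sum_{i=1}^k\bigl(h(C\cup W_i)-h(C)\bigr),\tag{1}$$
where $C\subset\mathcal N$ and $W_1,\dots,W_k$ are the components of $\mathcal G\setminus C$. Let $\Gamma^*(\mathcal G)$ consist of the members of $\Lambda(\mathcal G)$ that are entropy functions of finite-valued random variables.

**Remark 1.** The equations (1) hold whenever $g_h$ is *additive over components*, meaning that $g_h(S)$ is always the sum of $g_h(K)$ over the components $K$ of $\mathcal G[S]$. Indeed, with $S=\mathcal N\setminus C$, the $i$th summand in (1) is then $g_h(S)-g_h(S\setminus W_i)=g_h(W_i)$.

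**Example 1.** Let $S$ be connected. Give one common fair bit to the vertices of $S$, and constants to the others. The entropy function $h_S$ has $g_{h_S}(S')=1$ if $S\subseteq S'$, and $0$ otherwise. These $D(\mathcal G)$ functions lie in $\Gamma^*(\mathcal G)$ and are linearly independent.

By [2, Theorems 9 and 10], $\Lambda(\mathcal G)$ is defined by the vanishing atom equations and the inequalities $\Delta_eg_h\ge0$ for which $S$, $S\setminus a$ and $S\setminus b$ are all connected, together with the $n$ inequalities $g_h(a)\geq 0$. Hence
$$m(\mathcal G)=n+\sum_{S\text{ connected}}\binom{\nu(S)}2,\tag{2}$$
where $\nu(S)$ is the number of $a\in S$ for which $S\setminus a$ is connected.

**Definition 2. (Sound and complete systems)** A *system* $L$ is a finite set of linear equations and non-strict linear inequalities in the values of $h$ and any auxiliary real variables. Its *size* $|L|$ is the number of inequalities. Let $P(L)$ be the set of $h$ that extend to a solution. The system is *sound* for $\mathcal G$ if $\Gamma^*(\mathcal G)\subseteq P(L)$, and *complete* if $P(L)\subseteq\Lambda(\mathcal G)$. The least size of a sound and complete system is denoted by $\sigma(\mathcal G)$.

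The extension complexity $\operatorname{xc}(\Lambda(\mathcal G))$ is the least size of a system with $P(L)=\Lambda(\mathcal G)$. Therefore
$$\sigma(\mathcal G)\le\operatorname{xc}(\Lambda(\mathcal G))\le m(\mathcal G).\tag{3}$$

The next lemma is the argument of Yannakakis [11] in our setting.

**Lemma 1.** Let $L$ be sound for $\mathcal G$.

1. Let $\mathcal E$ be a finite family of linear functionals that are nonnegative on $P(L)$. There are subfamilies $R_1,\dots,R_{|L|}$ with the following property. If $e\in\mathcal E$ is positive at $h\in\Gamma^*(\mathcal G)$, then $e$ belongs to some $R_i$ all of whose members are positive at $h$.
2. If $L$ is also complete, then $|L|\ge D(\mathcal G)$.

*Proof.* Write the inequalities of $L$ as $s_i(h,y)\ge0$, where $y$ denotes the auxiliary variables. By Farkas' lemma there are $\lambda_{e,i}\ge0$ such that every solution satisfies
$$e(h)=\lambda_{e,0}+\sum_{i=1}^{|L|}\lambda_{e,i}\,s_i(h,y).\tag{4}$$
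Since $0\in\Gamma^*(\mathcal G)$, we have $\lambda_{e,0}=0$. The first claim follows with $R_i=\{e:\lambda_{e,i}>0\}$.

For the second claim, let $\mathcal E$ consist of all elemental functionals. The linear map $h\mapsto(e(h))_{e\in\mathcal E}$ is injective. By (4), it sends $\Gamma^*(\mathcal G)$ into the span of $|L|$ vectors. Now use Example 1. □

## 3. LOWER BOUNDS FOR MARKOV RANDOM FIELDS

We first bound the number of squares that one inequality of a system can account for. We apply this bound to two families of squares in a graph, and then show that these families and $D(\mathcal G)$ together control $m(\mathcal G)$.

### 3.1. Test functions

For nonnegative integer weights $w(v)$, write $w(S)=\sum_{v\in S}w(v)$. For a connected set $K$, let $\operatorname{cyc}(K)=|E(\mathcal G[K])|-|K|+1$.

**Lemma 2.** Let $\tau\ge1$ be an integer and let $\gamma(S)=\max\{0,w(S)-\tau\}$.

1. There is an entropy function $h$ such that $g_h$ is a positive multiple of $\gamma$.
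2. There is $h\in\Gamma^*(\mathcal G)$ such that $g_h$ is a positive multiple of
$$S\mapsto\sum_{K\text{ component of }\mathcal G[S]}\bigl(\gamma(K)+\tau\operatorname{cyc}(K)\bigr).\tag{5}$$

*Proof.* Take a prime $q>w(\mathcal N)$ and a $\tau\times w(\mathcal N)$ Vandermonde matrix over $\mathbb F_q$ with distinct nodes. Any $\tau$ or fewer of its columns are independent. Divide it into blocks $H_v$ with $w(v)$ columns each.

For the first part, choose $(x_v)$ uniformly among the solutions of $\sum_vH_vx_v=0$, and put $X_v=x_v$. Then $g_h(S)/\log q$ is the dimension of the space of solutions with $X_v=0$ for all $v\notin S$. This dimension is $\gamma(S)$.

For the second part we put variables on the edges, as in Forney's normal realisations [5]. Orient the edges, and give each edge $f$ a vector $y_f\in\mathbb F_q^\tau$. Choose $(x,y)$ uniformly among the solutions of
$$H_vx_v=\sum_{f\text{ leaving }v}y_f-\sum_{f\text{ entering }v}y_f\qquad(v\in\mathcal N).$$
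Let $X_v$ consist of $x_v$ and the vectors on all edges at $v$.

If $X_v=0$ for all $v\notin S$, the equations split over the components $K$ of $\mathcal G[S]$. On $K$ they are solvable in $y$ exactly when $\sum_{v\in K}H_vx_v=0$. The solutions $y$ then form an affine space of dimension $\tau\operatorname{cyc}(K)$. Hence $g_h/\log q$ equals (5), and Remark 1 applies. □

**Definition 3. (Test function)** Let $U\subseteq\mathcal N$, let $e=(S;a,b)$ with $a,b\in U$, and let $T\subseteq U\setminus ab$. On $U$, define
$$w(v)=\begin{cases}1&\text{if }v\in\{a,b\},\\2^v&\text{if }v\in T,\\0&\text{otherwise.}\end{cases}$$
Outside $U$, fix any nonnegative integer weights. Put $\tau=w(S)-1$, and let $\gamma_{e,T}$ be the resulting function $\gamma$ of Lemma 2.

Note that $\tau\ge1$ and $\Delta_e\gamma_{e,T}=1$. From now on, $T$ is a uniformly random subset of $U\setminus ab$. For a set $R$ of squares, define
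$$\pi(e,R)=\Pr\bigl[\Delta_{e'}\gamma_{e,T}>0\text{ for all }e'\in R\bigr].$$

**Lemma 3.** Let $R$ be a set of squares whose pairs lie in $U$ and whose sets agree outside $U$. Then
$$\sum_{e\in R}\pi(e,R)\le\frac32.$$

*Proof.* Assume that $R$ is nonempty. Let $J$ be the union of the pairs occurring in $R$, and put $j=|J|$. Fix one such pair $ab$, and let $R_{ab}$ consist of the squares of $R$ with this pair. Let $F\subseteq U\setminus ab$ be the set of vertices that belong to some but not all of the sets of these squares. Then $|R_{ab}|\le2^{|F|}$.

Let $e=(S;a,b)\in R_{ab}$, and suppose that $\Delta_{e'}\gamma_{e,T}>0$ for all $e'\in R$. A difference $\Delta_{e'}\gamma_{e,T}$ vanishes if the pair of $e'$ contains a vertex of weight zero. Hence
$$J\setminus ab\subseteq T.\tag{6}$$
Next let $e'=(S';a,b)\in R_{ab}$, and put $z=w(S')-\tau$. Then
$$\Delta_{e'}\gamma_{e,T}=\max\{0,z\}-2\max\{0,z-1\}+\max\{0,z-2\}.$$
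For an integer $z$, this is nonzero only if $z=1$. Thus $w(S')=w(S)$, and so $w(S'\cap T)=w(S\cap T)$. The weights on $T$ are distinct powers of two, which gives $S'\cap T=S\cap T$. As this holds for all $e'\in R_{ab}$,
$$F\cap T=\emptyset.\tag{7}$$

If $F$ meets $J$, then (6) and (7) are incompatible. Otherwise they hold together with probability $2^{-(j-2)-|F|}$. So $R_{ab}$ contributes at most $2^{2-j}$ to the sum, and the whole sum is at most $\binom j22^{2-j}$. This equals $1,\frac32,\frac32$ for $j=2,3,4$ and decreases afterwards. □

**Theorem 1. (No constraints)** Suppose that $P(L)$ contains every entropy function on $\mathcal N$, and that $k$ of the elemental inequalities hold on $P(L)$. Then $|L|\ge2k/3$. For the complete graph $K_n$,
$$\sigma(K_n)\ge n+\frac23\binom n22^{n-2}.$$

*Proof.* Suppose the $k$ functionals consist of $k_1$ of the form $g_h(a)$ and a set $\mathcal Q$ of squares. Apply Lemma 1 to them. At the function $h_{\{a\}}$ of Example 1, the only positive elemental functional is $g_h(a)$. So $k_1$ of the families $R_i$ are singletons containing no square.

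Take $U=\mathcal N$. By Lemma 2(1) and Lemma 1, for every $e\in\mathcal Q$ and every $T$, some $R_i$ contains $e$ and satisfies $\Delta_{e'}\gamma_{e,T}>0$ for all $e'\in R_i\cap\mathcal Q$. Averaging over $T$ and summing over $e$ gives
$$|\mathcal Q|\le\sum_{i=1}^{|L|}\ \sum_{e\in R_i\cap\mathcal Q}\pi(e,R_i\cap\mathcal Q).\tag{8}$$
By Lemma 3, the right side is at most $\frac32(|L|-k_1)$. Both claims follow. □

### 3.2. Two families of squares

Call $(S;a,b)$ an *open square* of $\mathcal G$ if the set $C=S\setminus ab$ is connected, $a,b\in\partial C$, and $a,b$ are not adjacent.

**Proposition 1.** The graph $\mathcal G$ has at most $\frac32\sigma(\mathcal G)$ open squares. If $\mathcal G$ is a forest, then $\sigma(\mathcal G)\ge\frac23m(\mathcal G)$.

*Proof.* Let $L$ be sound and complete, let $\mathcal Q$ be the set of open squares, and take $U=\mathcal N$. For $e\in\mathcal Q$ and each $T$, Lemma 2(2) applied to $\gamma_{e,T}$ gives some $h\in\Gamma^*(\mathcal G)$.

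For $e'\in\mathcal Q$, all four sets in $\Delta_{e'}$ are connected. Also $\Delta_{e'}\operatorname{cyc}=0$, because the pair of $e'$ is not an edge. Hence $\Delta_{e'}g_h$ is a positive multiple of $\Delta_{e'}\gamma_{e,T}$. Therefore (8) holds again, and Lemma 3 gives $|\mathcal Q|\le\frac32|L|$.

In a forest, the minimal list consists of the open squares, one inequality for each vertex, and one square $(ab;a,b)$ for each edge. Apply Lemma 1 to the whole list. If $S$ is a vertex or an edge, only the corresponding member of the list is positive at $h_S$. So $n+|E(\mathcal G)|$ of the $R_i$ contain no open square, and $|L|\ge n+|E(\mathcal G)|+\frac23|\mathcal Q|$. □

Dense graphs may have few open squares, so we need a second family.

**Definition 4. (Cube)** Let $Z$ be connected and $A\subseteq\partial Z$. The family $\{S:Z\subseteq S\subseteq Z\cup A\}$ is a *cube* of dimension $|A|$. Its squares are the $(S;a,b)$ with $S$ in the cube and $a,b\in S\cap A$.

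A cube of dimension $k$ has $2^k$ members and $\binom k22^{k-2}$ squares.

**Proposition 2.** Pairwise disjoint cubes have at most $\frac32\sigma(\mathcal G)$ squares in total.

*Proof.* Let $L$ be sound and complete, and let $\mathcal Q$ be the set of all these squares. For a square $e$ of the cube given by $(Z,A)$, use Definition 3 with $U=A$. Give weight $2^{n+1}$ to each vertex of $Z$, and weight $0$ to the vertices outside $Z\cup A$. Since $w(A)<2^{n+1}$ and $\tau>w(Z)$,
$$\gamma_{e,T}(S')=0\quad\text{unless }Z\subseteq S'.\tag{9}$$
If $Z\subseteq S'$, all vertices of positive weight in $S'$ lie in one component of $\mathcal G[S']$. Thus $\gamma_{e,T}$ is additive over components, and the entropy function of Lemma 2(1) lies in $\Gamma^*(\mathcal G)$. Consequently (8) holds.

Let $R\subseteq\mathcal Q$, and suppose that $\pi(e_1,R)$ and $\pi(e_2,R)$ are positive for some $e_1,e_2\in R$. Let $S_1,S_2$ be the sets of these squares, and let $(Z_1,A_1),(Z_2,A_2)$ give their cubes. By (9),
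$$Z_1\subseteq S_2\subseteq Z_2\cup A_2\qquad\text{and}\qquad Z_2\subseteq S_1\subseteq Z_1\cup A_1.$$
So $Z_1\cup Z_2$ belongs to both cubes, and they are the same cube.

Thus only one cube contributes to $\sum_{e\in R}\pi(e,R)$. Removing the squares of the other cubes from $R$ cannot decrease its contribution, which is therefore at most $3/2$ by Lemma 3. Now (8) gives $|\mathcal Q|\le\frac32|L|$. □

### 3.3. Counting the minimal inequalities

In this subsection $\sigma=\sigma(\mathcal G)$, sums over $S$ or $C$ range over connected sets, and all constants in $O(\cdot)$ are absolute. Call a nonnegative integer function $\varphi$ on connected sets *small* if $\sum_S\varphi(S)^2=O(\sigma)$. By (2), our aim is to show that $\nu$ is small.

The constant function $1$ is small by Lemma 1(2), and a sum of two small functions is small. Since $\varphi^2\le4\binom\varphi2+1$, a function is small whenever $\sum_S\binom{\varphi(S)}2=O(\sigma)$.

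Order the vertices as $v_1,\dots,v_n$ so that each $v_i$ has maximum degree in $\mathcal G_i=\mathcal G[\{v_i,\dots,v_n\}]$. Call this degree $d_i$. The *root* of a connected set $S$ is its first vertex. If the root is $v_i$, put $d(S)=d_i$.

**Lemma 4.** The function $d$ is small.

*Proof.* Fix $r=v_i$. Let $B$ be its set of neighbours in $\mathcal G_i$, and let $\mathcal F_i$ be the family of connected sets with root $r$. For $S\in\mathcal F_i$, put $Y=S\setminus(B\cup r)$, and let $\kappa(S)$ be the number of components of $\mathcal G[Y]$. Each such component $W$ has a neighbour in $S\cap B$. Let $\phi(W)$ be the first one.

Group together the members of $\mathcal F_i$ with the same $Y$ and the same map $\phi$. Each group is a cube. Its set $Z$ consists of $r$, the set $Y$, and the vertices $\phi(W)$. Its set $A$ is obtained from $B\setminus Z$ by deleting, for each $W$, the neighbours of $W$ that precede $\phi(W)$. If $k(S)$ is the dimension of the cube containing $S$, then
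$$|S\cap B|\le k(S)+\kappa(S).\tag{10}$$
As $i$ varies, these cubes partition the connected sets. Proposition 2 gives $\sum_S\binom{k(S)}2\le6\sigma$, so $k$ is small.

Form a spanning tree of $\mathcal G[S]$ from the star joining $r$ to $S\cap B$, a spanning tree of each $W$, and one edge from each $W$ to $\phi(W)$. Every $W$ contains a leaf of this tree. Leaves $a,b$ in different components $W$ are nonadjacent in $\mathcal G$, so $(S;a,b)$ is an open square. Proposition 1 gives $\sum_S\binom{\kappa(S)}2\le\frac32\sigma$, so $\kappa$ is small.

For $v\in B$, adding $v$ maps the members of $\mathcal F_i$ that avoid $v$ injectively to members that contain it. The mean of $|S\cap B|$ over $\mathcal F_i$ is therefore at least $d_i/2$. By convexity and (10),
$$\sum_Sd(S)^2\le4\sum_S\bigl(k(S)+\kappa(S)\bigr)^2=O(\sigma).\qquad\square$$

**Lemma 5.** The function $u(C)=|\partial C|$ is small.

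*Proof.* We count the choices of a connected set $C$ and a pair $ab\subseteq\partial C$. Put $S=C\cup ab$. The choices with $a,b$ nonadjacent are the open squares, so there are $O(\sigma)$ of them.

Now let $a,b$ be adjacent. If one of them is the root of $S$, there are at most $d(S)$ possibilities for the other. This case gives at most $\sum_Sd(S)=O(\sigma)$ choices.

Otherwise $a$ and $b$ lie in $\mathcal G_i$, where $v_i$ is the root of $C$. Suppose that $t$ vertices of $\partial C$ lie in $\mathcal G_i$, and that they form $\alpha$ adjacent pairs and $\alpha'$ nonadjacent pairs. All degrees in $\mathcal G_i$ are at most $d_i$, so
$$\alpha-\alpha'=2\alpha-\binom t2\le td_i-\binom t2\le\binom{d_i+1}2\le d(C)^2.$$
The sum of $\alpha'$ over all $C$ is at most the number of open squares. By Lemma 4, the sum of $\alpha$ is also $O(\sigma)$. Hence $\sum_C\binom{u(C)}2=O(\sigma)$. □

It remains to account for squares in the minimal list for which $S\setminus ab$ is disconnected. We use a weak form of a theorem of Bankevich and Karpov [1], and include its short proof.

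Let $s(S)$ be the number of vertices of $S$ whose degree in $\mathcal G[S]$ is not two. Let $\ell(S)$ be the largest number of leaves of a spanning tree of $\mathcal G[S]$, with $\ell(S)=|S|$ if $|S|\le2$.

**Lemma 6.** For every connected set $S$, we have $s(S)\le8\ell(S)$.

*Proof.* Assume $|S|\ge3$, and take a spanning tree with $\ell=\ell(S)$ leaves. Call a vertex of tree degree at least three a *branch vertex*. There are at most $\ell-2$ of these, and their tree degrees sum to at most $3(\ell-2)$.

Let $v$ have tree degree two and lie on an edge $vv'$ of $\mathcal G[S]$ outside the tree. Let the tree path from $v$ to $v'$ begin with $v,x,y$. If $y=v'$ and $x$ has tree degree two, replacing $xv'$ by $vv'$ increases the number of leaves. If $y\ne v'$ and both $x,y$ have tree degree two, so does replacing $xy$ by $vv'$.

Both cases are impossible. Hence a branch vertex is reached from $v$ through at most one intermediate vertex, of tree degree two. There are at most $6(\ell-2)$ such vertices $v$. Every other vertex counted by $s(S)$ is a leaf or a branch vertex. □

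**Proposition 3.** The function $\nu$ is small.

*Proof.* If $|S|\ge3$, deleting two leaves of a spanning tree leaves a connected set adjacent to both. Thus
$$\sum_{|S|\ge3}\binom{\ell(S)}2\le\sum_C\binom{u(C)}2.$$
By Lemmas 5 and 6, both $\ell$ and $s$ are small.

*Vertices with a neighbour outside $S$.* Let $\beta(S)$ count the vertices of degree two in $\mathcal G[S]$ and degree at least three in $\mathcal G$. For an ordered pair $x,y$ of them, possibly equal, choose neighbours $x',y'$ outside $S$ and put $S'=S\cup\{x',y'\}$. Both $x$ and $y$ have degree three or four in $\mathcal G[S']$. Given $(S',x,y)$, there are at most $16$ possibilities for $S$. Hence $\sum_S\beta(S)^2\le16\sum_Ss(S)^2$, and $\beta$ is small.

*Threads.* The vertices of degree two in $\mathcal G$ induce a disjoint union of paths and cycles. Call the paths *threads*. Let $p(S)$ count the threads $\Theta$ with $\Theta\cup\partial\Theta\subseteq S$.

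Fix a spanning tree of $\mathcal G[S]$. A thread counted by $p(S)$ either contains a leaf of the tree, or has all its incident edges in the tree. Threads of the second kind, viewed as edges, form a forest on the vertices of $S$ whose degree in $\mathcal G$ is not two. There are at most $s(S)+\beta(S)$ such vertices. Therefore $p\le\ell+s+\beta$, and $p$ is small.

Call a thread *cyclic in $S$* if it lies on a cycle of $\mathcal G[S]$. Let $\theta(S)$ be the total number of vertices in these threads. There are at most $p(S)$ such threads, and a thread with $t$ vertices has at least $t^2/2$ nonempty subpaths. By the Cauchy–Schwarz inequality,
$$\theta(S)^2\le2p(S)\cdot\#\{\text{nonempty subpaths of threads cyclic in }S\}.$$

Let $Q$ be such a subpath, in the thread $\Theta$. The set $S'=S\setminus Q$ is connected, because the rest of the cycle joins the neighbours of $Q$. Also $p(S)=p(S')+1$. The thread $\Theta$ meets $\partial S'$, and $Q=\Theta\setminus S'$. So each $S'$ arises from at most $u(S')$ pairs $(S,Q)$. It follows that
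$$\sum_S\theta(S)^2\le2\sum_{S'}u(S')\bigl(p(S')+1\bigr)=O(\sigma),$$
since $u$ and $p+1$ are small. Thus $\theta$ is small.

*Conclusion.* If $a$ has degree two in $\mathcal G[S]$ and $S\setminus a$ is connected, then $a$ lies on a cycle of $\mathcal G[S]$. Hence $\nu(S)\le s(S)+\beta(S)+\theta(S)$, unless $S$ is a whole component of $\mathcal G$ which is a cycle. Such a component of length $t$ has $\nu(S)^2=t^2$ and contains $t(t-1)+1\ge t^2/2$ connected sets. So these exceptions contribute at most $2D(\mathcal G)\le2\sigma$ to $\sum_S\nu(S)^2$. □

### 3.4. Summary

**Theorem 2. (Optimality of the minimal list)** There is an absolute constant $c_0>0$ such that every graph $\mathcal G$ satisfies
$$c_0\,m(\mathcal G)\le\sigma(\mathcal G)\le\operatorname{xc}(\Lambda(\mathcal G))\le m(\mathcal G).$$
For forests and complete graphs, the first inequality holds with $2/3$ in place of $c_0$.

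*Proof.* By (2), Lemma 1(2) and Proposition 3,
$$m(\mathcal G)\le D(\mathcal G)+\sum_S\nu(S)^2=O(\sigma(\mathcal G)).$$
The other claims follow from (3), Proposition 1 and Theorem 1. □

**Remark 2.** Every entropy function used in the proof comes from a linear code over a prime field. The lower bounds therefore hold even if soundness is required only for these functions. In particular, they still hold when linear rank inequalities valid over all finite fields may be used.

## 4. EXTENSIONS

### 4.1. A shorter description of the Shannon cone

Although no elemental inequality is redundant, auxiliary variables do save a fixed proportion of them.

**Theorem 3.** If $n\equiv1$ or $3\pmod 6$, then
$$n+\frac23\binom n22^{n-2}\le\operatorname{xc}(\Lambda(K_n))\le n+\frac56\binom n22^{n-2}.$$
For general $n$, the same lower bound holds, and $\operatorname{xc}(\Lambda(K_n))\le\left(\frac56+O(1/n)\right)m(K_n)$.

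*Proof.* The lower bound follows from Theorem 1. For the upper bound, fix distinct $a,b,c$ and a set $C$ containing none of them. Put
$$\alpha_1=I_h(a\wedge b|c,C),\qquad\alpha_2=I_h(a\wedge c|b,C),\qquad\alpha_3=I_h(b\wedge c|a,C),$$
and $\delta=I_h(a\wedge b|C)-\alpha_1$. The expression $\delta$ is symmetric in $a,b,c$. Hence
$$\alpha_i\ge0,\qquad\alpha_i+\delta\ge0\qquad(i=1,2,3)$$
are six elemental inequalities. They hold if and only if some real $y$ satisfies the five inequalities
$$y\ge0,\qquad y\ge-\delta,\qquad\alpha_i\ge y\quad(i=1,2,3).$$

By Kirkman's theorem [9], if $v\equiv1$ or $3\pmod6$, then a set of size $v$ has a family of triples containing each pair exactly once. Take the largest such $v\le n$, so that $v\ge n-3$. Make the replacement above for every triple of the family and all $2^{n-3}$ choices of $C$. The groups of six inequalities are disjoint, so the number saved is
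$$\frac13\binom v22^{n-3}=\frac16\binom v22^{n-2}.\qquad\square$$

### 4.2. FCIs without the intersection property

By [2, Theorems 1, 2 and 4 and Proposition 4], lists of FCIs correspond to perfect vanishing sets, and MRFs correspond to those that also have the intersection property. Theorem 2 fails without this property.

**Theorem 4.** For each $n\ge4$, there is a list of FCIs on $n$ variables whose cone of polymatroids has $2n+\binom n2$ facets and extension complexity at most $4n+1$.

*Proof.* Require that, given any two variables, all the others are mutually independent. Use the atoms $\mu(S)=I_h(\wedge S\,|\,\mathcal N\setminus S)$, for nonempty $S$, as linear coordinates, as in [2]. Then $g_h(a)=\mu(a)$, and $I_h(a\wedge b|C)$ is the sum of $\mu(S)$ over $ab\subseteq S\subseteq\mathcal N\setminus C$.

By [2, Lemma 1], a polymatroid satisfies our FCIs exactly when $\mu(S)=0$ for $2\le|S|\le n-2$. On this subspace, take the coordinates $\mu(i)$, $\xi_i=\mu(\mathcal N\setminus i)$ and $t=\mu(\mathcal N)+\sum_i\xi_i$. The nontrivial elemental inequalities become
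$$\mu(i)\ge0,\qquad\xi_i\ge0,\qquad\xi_a+\xi_b\le t\quad(a\ne b).\tag{11}$$
They can all hold strictly, and none is redundant. To violate only one inequality of the first two kinds, set that coordinate to $-1$ and all others to $0$. To violate only $\xi_a+\xi_b\le t$, take $\xi_a=\xi_b=2$, $t=3$ and all other coordinates $0$. So the cone has $2n+\binom n2$ facets.

The last group in (11) bounds the sum of the two largest $\xi_i$. We use the standard linearisation of this sum [10], and replace the group by the $2n+1$ inequalities
$$y_i\ge0,\qquad y_i\ge\xi_i-z,\qquad2z+\sum_iy_i\le t.$$
These imply $\xi_a+\xi_b\le2z+y_a+y_b\le t$. Conversely, given (11), let $z$ be the second largest $\xi_i$ and let $y_i=\max\{0,\xi_i-z\}$. The resulting system has $4n+1$ inequalities. □

**Remark 3.** In this example all atoms $\mu(ab)$ vanish, so the minimal graph of [2, Definition 9] has no edges. Since $\mu(\mathcal N)$ does not vanish, [2, Theorem 4] confirms that the intersection property fails.

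## 5. CONCLUSION

For every graph, the minimal list of Chan, Chen and Yeung is within an absolute constant factor of the smallest sound and complete linear program. This does not extend to all lists of FCIs, where a factor of order $n$ can be saved.

For the Shannon cone, the extension complexity lies asymptotically between $2/3$ and $5/6$ of the number of elemental inequalities. We have not determined the exact proportion, nor the best constant in Theorem 2.
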